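# On Patterns with Many High-Profile Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The *high-profile*, or profile maximum likelihood, distribution of a sample maximizes the probability of the sample's pattern. Orlitsky, Santhanam, Viswanathan, and Zhang, who introduced it, asked whether it is unique for every pattern of length at least two. We show that it is not. For every $N$ we construct patterns with exactly $N$ high-profile distributions. These are nearly uniform apart from finitely many outlying probabilities. The outliers of each distribution can be prescribed separately to any accuracy, and the differences between the support sizes can be prescribed exactly. In particular, two maximizers can disagree on the largest probability by an arbitrarily large factor. The patterns are specially constructed, and as their length $n$ grows, their maximizers remain within $\ell_1$ distance $O(1/n)$ of one another.

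## 1 INTRODUCTION

Many questions about a population do not involve the names of its members. An ecologist may want the number of species, and a security analyst the probability of the most common password. For such questions, [Orlitsky *et al.*, 2004] proposed keeping only the sample's *pattern*, which records the observations that are equal, and choosing a distribution under which this pattern is most likely. They called it the high-profile distribution. It is now also known as the profile maximum likelihood (PML) distribution.

They left a basic question open: does this rule define a single estimate? Patterns of length at most one have probability 1 under all distributions. Every other pattern they solved had just one maximizer, up to relabeling, and they suggested that this might always be so.

There is a simple reason to expect it. Consider a pattern of length $n\ge2$ with $m$ distinct symbols. The uniform distribution over $k\ge m$ symbols gives it probability $k(k-1)\cdots(k-m+1)/k^n$. Near the optimum, sizes $k$ and $k+1$ can be very close competitors, but a tie would require

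$$(k+1)^{n-1}(k+1-m)=k^n,$$

which is impossible since $k$ and $k+1$ are coprime. More generally, patterns are discrete, so no parameter can be varied continuously until two local maxima meet. A tie calls for an arithmetic coincidence, and for a proof that no other distribution, over any alphabet, does better.

In this paper we show that such ties exist and can be designed with great freedom. Take any $N$ finite lists of positive numbers. Theorem 5 gives a pattern with exactly $N$ high-profile distributions. Measured in a common unit, the probabilities of the $i$th one are, to any desired accuracy, the entries of the $i$th list together with many 1's.

For example, some pattern has exactly two best explanations, over alphabets of the same size. In the first, all probabilities are within one percent of each other. In the second, one symbol is over a million times as likely as any other. Another pattern has exactly a thousand best explanations, no two of which agree on the number of species.

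In these examples the sample size is a small constant times the alphabet size. Theorem 8 shows that any number of maximizers also occurs near every other ratio, for profiles arbitrarily close, after normalization, to the expected profile of a uniform source.

The proof has three parts. We first design profiles whose maximizers all consist of a uniform part and boundedly many outliers. A quadratic integer program, which we can steer, then decides between these candidates up to a relative error $o(1/n)$. Finally, we remove this error completely by interpolating with integer polynomials at rational points of large denominator.

Exact high-profile distributions have been found for binary and uniform profiles [Orlitsky *et al.*, 2004], skewed patterns [Orlitsky *et al.*, 2009], and ternary and short patterns [Acharya *et al.*, 2009, Acharya *et al.*, 2011]. To our knowledge, no nontrivial tie was known. The estimator's consistency and optimality were studied in [Anevski *et al.*, 2017, Acharya *et al.*, 2017, Hao *et al.*, 2019, Han *et al.*, 2021], and its approximation through permanents and convex relaxations in [Vontobel, 2012, Anari *et al.*, 2021].

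The closely related maximum-likelihood estimate of a Poisson mixing distribution is always unique [Simar, 1976]. The function $D$ below is the gradient function of that problem [Lindsay, 1983], and we control it by classical one-sided Hermite interpolation [Karlin *et al.*, 1966]. The tilting and Fourier estimates in Section 4.1 are also standard tools.

## 2 PATTERNS, PROFILES, AND WEIGHTS

Let $\bar\psi$ be a pattern of length $n$ with $m$ distinct symbols. The *multiplicity* of a symbol is its number of appearances. The number of symbols of multiplicity $j$ is $\varphi_j$, and $\varphi=(\varphi_1,\varphi_2,\ldots)$ is the *profile*.

As in [Orlitsky *et al.*, 2004], a *distribution* is a sequence $p_1\ge p_2\ge\cdots\ge0$ with sum at most 1. The remainder $q=1-\sum p_i$ is a continuous part, every draw from which is a new symbol. Thus relabelings do not count as different distributions.

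It is convenient not to normalize. For summable weights $x_i\ge0$ and $q\ge0$, let

$$F(x,q)=\Big(\prod_{j\ge1}\varphi_j!\Big)\Big[\prod_{j\ge1}y_j^{\varphi_j}\Big]\ e^{qy_1}\prod_i\Big(1+\sum_{j\ge1}y_jx_i^j\Big),\tag{1}$$

where the brackets extract a coefficient. This sums over all assignments of the pattern's symbols to distinct weights, with singletons also allowed to use the continuous part. The function $F$ is homogeneous of degree $n$, and the distribution $P$ proportional to $(x,q)$ has

$$P(\bar\psi)=F(x,q)\Big/\Big(q+\sum x_i\Big)^n .$$

A *high-profile distribution* maximizes $P(\bar\psi)$ over all distributions. Every pattern has at least one [Orlitsky *et al.*, 2004, Theorem 1].

The letters $c$ and $C$ denote positive constants that may change between occurrences.

## 3 NEARLY UNIFORM DISTRIBUTIONS

Given a profile and an integer $k>m$, put $u=k-m$ and

$$W(x)=u+\sum_{j\ge1}\varphi_jx^j .$$

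Then $W(0)=u$, $W(1)=k$, and $W'(1)=n$. Conversely, every nonconstant polynomial with positive integer coefficients specifies a profile and a value of $k$. Let $U_k$ be the uniform distribution over $k$ symbols.

For an integer $g$ and a list $A=(z_1,\ldots,z_s)$ of positive numbers with sum $\sigma$, let $P_{g,A}$ be the distribution with $k+g$ symbols of weight 1 and $s$ *outliers* of weights $z_1,\ldots,z_s$. Append $u+g+s$ zeros to the multiplicities, so that there is one for each symbol. Let $H$ be the sum, over all injective assignments of multiplicities to outliers, of the product of the outliers raised to their multiplicities. The remaining multiplicities can be assigned in $(k+g)!$ ways, and the order of the zeros is immaterial. Hence

$$P_{g,A}(\bar\psi)=\frac{(k+g)!}{(u+g+s)!}\cdot\frac{H}{(k+g+\sigma)^n}.\tag{2}$$

Write $z_B=\prod_{l\in B}z_l$. Möbius inversion over the partitions $\pi$ of $\{1,\ldots,s\}$ gives

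$$H=\sum_\pi\prod_{B\in\pi}(-1)^{|B|-1}(|B|-1)!\,\big(W(z_B)+g+s\big).\tag{3}$$

We will let $W/k$ converge to a polynomial of a special kind. Fix $\lambda>0$ and a finite set $Z\subset(0,\infty)\setminus\{1\}$, and let $E(x)=e^{\lambda(x-1)}$. A *template* for $Z$ is a polynomial $w(x)=\sum_{j=0}^dw_jx^j$, with $d>|Z|$ and all $w_j>0$, such that $D=w/E$ satisfies:

- $D\le1$ on $[0,\infty)$, with equality exactly on $\{0,1\}\cup Z$;
- $D'(0)<0$, and $D''<0$ on $\{1\}\cup Z$.

To obtain one, take $d\ge2|Z|+2$ and let $w$ interpolate $E$ at the $d+1$ roots, counted with multiplicity, of

$$\omega(x)=x\,(x-1)^2\,(x+1)^{d-2|Z|-2}\prod_{\zeta\in Z}(x-\zeta)^2.\tag{4}$$

Then $E-w$ is $\omega$ times a divided difference of $E$, and this divided difference is positive. Both conditions on $D$ follow, so only the positivity of the coefficients needs checking.

Consider a sequence of integer polynomials $W$ of degree $d$ with $k\to\infty$ and $W/k\to w$. Then $u/k\to e^{-\lambda}$ and $\lambda_k=n/k\to\lambda$. The functions

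$$D_k(x)=e^{-\lambda_kx}\,W(x)/u$$

converge to $D$, with all derivatives, uniformly on $[0,\infty)$. Near each $\zeta\in\{1\}\cup Z$, the function $D_k$ has a unique local maximum $\zeta_k$. Since $D_k'(1)=0$, the maximum near 1 is at 1. We say that the sequence *follows* $w$ with *offsets* $a=(a_\zeta)$ if

$$k\ln D_k(\zeta_k)\to a_\zeta\in\mathbb R\qquad\text{for all }\zeta\in\{1\}\cup Z .$$

A *count vector* $\nu$ consists of an integer $\nu_1$ and nonnegative integers $\nu_\zeta$, $\zeta\in Z$. It describes $k+\nu_1$ symbols of weight 1 and $\nu_\zeta$ outliers near each $\zeta$. Associate with it the signed measure $\chi=\sum_{\zeta\in\{1\}\cup Z}\nu_\zeta(\delta_\zeta-\delta_0)$ and the quadratic form

$$Q(\nu)=\iint\frac{w(xy)}{w(x)w(y)}\,d\chi(x)\,d\chi(y)-\lambda\Big(\int x\,d\chi\Big)^2.\tag{5}$$

**Lemma 1** There is a linear function $\ell$, depending only on the template, with the following property. Suppose $W/k\to w$, the count vector $\nu$ is fixed, $g=\nu_1$, and $A$ consists of $\nu_\zeta$ entries tending to each $\zeta\in Z$. Then

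$$k\ln\frac{P_{g,A}(\bar\psi)}{U_k(\bar\psi)}=gk\ln D_k(1)+\sum_{z\in A}k\ln D_k(z)+\ell(\nu)-\tfrac12Q(\nu)+o(1).$$

This remains true if the numbers $W(z_B)$, in (3) and in $D_k(z)$, are replaced by any real numbers of the form $kw(z_B)+o(k)$.

**Proof** Partitions with at most $s-2$ blocks contribute a fraction $O(k^{-2})$ of (3). Hence

$$\ln H=\sum_l\ln W(z_l)+\sum_l\frac{g+s}{W(z_l)}-\sum_{l<l'}\frac{W(z_lz_{l'})}{W(z_l)W(z_{l'})}+O(k^{-2}).$$

Divide (2) by $U_k(\bar\psi)=k!/(u!\,k^n)$, and expand the factorials and the $n$th power. Besides the $D_k$ terms and an error $o(1)$, the left side of the lemma equals

$$\frac{g(g+1)}2-\frac{(g+s)(g+s+1)}{2w_0}+\sum_l\frac{g+s}{w(z_l)}-\sum_{l<l'}\frac{w(z_lz_{l'})}{w(z_l)w(z_{l'})}+\frac\lambda2(g+\sigma)^2,$$

with the entries replaced by their limits. Expanding (5), using $w(1)=1$, shows that this is $\ell(\nu)-Q(\nu)/2$, where

$$\ell(\nu)=\frac g2-\frac{g+s}{2w_0}+\sum_{\zeta\in Z}\nu_\zeta\frac{w(\zeta^2)}{2w(\zeta)^2}.\qquad\square$$

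We call $\Lambda(\nu)=a\cdot\nu+\ell(\nu)-Q(\nu)/2$ the *score* of $\nu$. By choosing the offsets, we can give the score any linear part.

## 4 RESULTS

We first show that profiles following a template have only nearly uniform maximizers. We then turn ties in the score into exact ties in probability, and finally choose templates whose scores have the ties we want.

### 4.1 Shape of the Maximizers

**Theorem 2** Suppose a sequence $W$ follows a template for $Z$. For large $k$, every high-profile distribution of the corresponding profile has the form $P_{g,A}$, where $|g|$ and the length of $A$ are bounded, and all entries of $A$ are within $o(1)$ of $Z$.

**Proof** Let $e_1,\ldots,e_d$ be the unit vectors of $\mathbb Z^d$, and put $e_0=0$ and $\varphi_0=u$. We continue to write $\varphi=(\varphi_1,\ldots,\varphi_d)$. Given weights $(x,q)$, take independent random vectors with

$$\Pr(Y_i=e_j)=\varphi_jx_i^j/W(x_i),\qquad 0\le j\le d .$$

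Let $Y$ be their sum, plus $e_1$ times an independent Poisson variable of mean $q\varphi_1/u$. By (1),

$$G(x,q)=e^{qD_k'(0)}\,\prod_iD_k(x_i)\,\Pr(Y=\varphi)\tag{6}$$

is a constant multiple of $e^{-\lambda_k(q+\sum x_i)}F(x,q)$. Along each ray, this is largest at total weight $n/\lambda_k=k$. So every high-profile distribution, multiplied by $k$, maximizes $G$ over all weights. Fix such a maximizer.

*Step 1: most weights are near 1.* Let $G_0$ be the value of $G$ at $k$ weights equal to 1. There $Y$ is multinomial with mean $\varphi$, so Stirling's formula gives $G_0\ge ck^{-d/2}$.

Choose small disjoint intervals $I_\zeta$ around the points of $\{1\}\cup Z$. By the properties of $D$, and since $D_k(0)=1$,

$$\ln D_k(x)\le\begin{cases}C/k-c(x-\zeta_k)^2,&x\in I_\zeta,\\-c\min(x,1),&\text{otherwise.}\end{cases}$$

The intervals contain $O(k)$ weights, because the total weight is $k$. Thus $G\ge G_0$ implies

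$$\Pr(Y=\varphi)\ge ck^{-d/2}.\tag{7}$$

It also implies that $q$, the sum of $(x_i-\zeta_k)^2$ inside the intervals, and the sum of $\min(x_i,1)$ outside them are all $O(\ln k)$.

Let $n_\zeta$ be the number of weights in $I_\zeta$, and put $v_\zeta=(w_j\zeta^j/w(\zeta))_{j=1}^d$. By the Cauchy–Schwarz inequality, $\mathbb EY=\sum_\zeta n_\zeta v_\zeta+o(k)$. Each coordinate of $Y$ has variance $O(k)$, so Bernstein's inequality and (7) give

$$\mathbb EY=\varphi+o(k)=kv_1+o(k).$$

The $v_\zeta$ are rescaled Vandermonde vectors, and are linearly independent since $d>|Z|$. Hence $n_1=k+o(k)$, and $n_\zeta=o(k)$ for $\zeta\in Z$.

*Step 2: nearby weights are equal.* Let $Y'$ be $Y$ with at most two of the $Y_i$ removed. For a weight in $I_1$, all $d+1$ values of $Y_i$ have probability at least $c$. The characteristic function of $Y'$ therefore has modulus at most $e^{-ck|\theta|^2}$ on $[-\pi,\pi]^d$. Fourier inversion yields

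$$|\Pr(Y'=y)-\Pr(Y'=y')|\le C|y-y'|\,k^{-(d+1)/2}.\tag{8}$$

By (7) and (8),

$$\frac{\partial\ln G}{\partial q}=-\lambda_k+\frac{\varphi_1}u\cdot\frac{\Pr(Y=\varphi-e_1)}{\Pr(Y=\varphi)}\to D'(0)<0 ,$$

so $q=0$.

Now vary two weights $x,x'$ and keep the rest fixed. Then $G$ is proportional to the symmetric function

$$e^{-\lambda_k(x+x')}\sum_{j,l=0}^d\frac{\varphi_j\varphi_l}{u^2}\,x^jx'^{\,l}\,\Pr(Y'=\varphi-e_j-e_l).$$

The probability in (7) is an average of the probabilities in this sum. By (8), each of them is $1+o(1)$ times that average. After rescaling, the function therefore converges to $D(x)D(x')$, with its derivatives, uniformly on $[0,\infty)^2$ and uniformly over the chosen pair.

The pair maximizes this function, so every weight is within $o(1)$ of $\{0,1\}\cup Z$. Weights near 0 vanish, because $D'(0)<0$. Two weights near the same $\zeta\in\{1\}\cup Z$ are equal, because the function is symmetric and strictly concave near $(\zeta,\zeta)$.

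*Step 3: the counts are bounded.* The maximizer now consists of $k+\nu_1$ weights equal to $1+\xi$ and $\nu_\zeta$ weights near each $\zeta\in Z$, where $\xi=o(1)$ and $|\nu|=o(k)$. Put $\Delta=\mathbb EY-\varphi$. Then

$$\Delta=\sum_\zeta\nu_\zeta v_\zeta+o(|\nu|)+O(k|\xi|).$$

By linear independence, $|\nu|+k|\xi|$ and $R=|\Delta|+k|\xi|$ are within constant factors of each other.

The convex function $\kappa(\theta)=\ln\mathbb Ee^{\theta\cdot(Y-\varphi)}$ has gradient $\Delta=o(k)$ at 0. Near 0, the eigenvalues of its Hessian lie between $ck$ and $Ck$. It is therefore minimized at some $\theta^*=O(|\Delta|/k)$, and $\kappa(\theta^*)\le-c|\Delta|^2/k$.

Exponentially tilt each $Y_i$ by $\theta^*$. Under the tilted law $\Pr^*$, the sum has mean $\varphi$ and some covariance $k\Sigma$, and

$$\Pr(Y=\varphi)=e^{\kappa(\theta^*)}\,{\Pr}^*(Y=\varphi),\qquad{\Pr}^*(Y=\varphi)=\frac{1+O(1/k)}{\sqrt{(2\pi k)^d\det\Sigma}}.$$

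To see the second formula, use Fourier inversion. For $|\theta|\le k^{-2/5}$, the centered characteristic function is

$$e^{-k\theta^{T}\Sigma\theta/2}\big(1+ik\,c_3(\theta)+O(k|\theta|^4+k^2|\theta|^6)\big),$$

where $c_3$ is a cubic form, whose contribution vanishes by oddness. Elsewhere its modulus is at most $e^{-ck|\theta|^2}$.

The same formula holds for the weights defining $G_0$, with $\theta^*=0$ and a matrix that differs from $\Sigma$ by $O(R/k)$. The product of the $D_k$ in (6) exceeds $D_k(1)^k$ by a factor of at most $\exp(-ck\xi^2+C|\nu|/k)$. Altogether,

$$0\le k\ln(G/G_0)\le-cR^2+C(1+R).$$

So $R$ and $|\nu|$ are bounded. Dividing all weights by $1+\xi$ completes the proof. $\square$

### 4.2 Interpolation with Integer Coefficients

At a rational point with a large denominator, integer polynomials of high degree take very finely spaced values. We need to control several values and derivatives at once, while keeping the coefficients near given targets.

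**Lemma 3** Let $b\ge2$ be an integer. Let $\alpha_i/\beta_i$, $1\le i\le J$, be distinct fractions in lowest terms, where each $\beta_i$ is 1 or a positive multiple of $b$. Put

$$p_i=\prod_{l\ne i}(\alpha_i\beta_l-\alpha_l\beta_i)^2,\qquad M_0=\prod_i\beta_ip_i^2 .$$

Let $d\ge2J$, and let $V$ be a real polynomial of degree at most $d$. Suppose its value and derivative at $\alpha_i/\beta_i$ lie in $M_0\mathbb Z$ when $\beta_i=1$, and in $M_0b^{2J-d}\mathbb Z$ otherwise. Then some integer polynomial of degree at most $d$ has the same values and derivatives at these points, and has coefficients within $\prod_i(|\alpha_i|+\beta_i)^2$ of those of $V$.

**Proof** Fix $i$ with $\beta_i>1$, and let $j=d-2J$. Since $\alpha_i$ and $\beta_i$ are coprime, some integer linear polynomial $L$ satisfies $L(\alpha_i/\beta_i)=1/b$. The polynomial

$$f(x)=\beta_i^{2J-2}L(x)^j\prod_{l\ne i}(\beta_lx-\alpha_l)^2$$

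vanishes doubly at the other points. At $\alpha_i/\beta_i$, the value–derivative pairs of $f$ and $(\beta_ix-\alpha_i)f$ are

$$b^{-j}(p_i,\ \text{an integer})\qquad\text{and}\qquad b^{-j}(0,\ \beta_ip_i).$$

Their integer combinations include $b^{-j}\beta_ip_i^2\,\mathbb Z^2$. When $\beta_i=1$, use $j=0$ instead. Summing over $i$ gives an integer polynomial $W_0$, of degree at most $d$, with the required values and derivatives.

The difference $V-W_0$ is $\prod_i(\beta_ix-\alpha_i)^2$ times a real polynomial. Round the coefficients of the latter to integers, and add the resulting product to $W_0$. $\square$

### 4.3 Exact Ties

Call lists $A_1,\ldots,A_N$, each of length at least two, a *separated family* if:

- their entries are positive and are not integers;
- they have the same sum;
- the products of their nonempty sublists are all different from one another and from 1.

Let $Z$ be the set of all entries. Let $\nu^{(i)}$ be the count vector that is 1 on the entries of $A_i$ and 0 elsewhere. A template for $Z$ *selects* the family if, for some offsets, the count vectors of highest score are exactly $\nu^{(1)},\ldots,\nu^{(N)}$.

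**Theorem 4** There is a number $d_0$, depending only on the lengths of the lists, such that the following holds. Suppose a template $w$ of degree $d\ge d_0$, with $e^\lambda$ rational, selects a separated family $A_1,\ldots,A_N$. Then there is a sequence $W$ following $w$ whose profiles have exactly the high-profile distributions

$$P_{0,A_1'},\ \ldots,\ P_{0,A_N'} .$$

Here the $A_i'$ are rational lists with a common sum, and $A_i'\to A_i$ along the sequence.

**Proof** Let $a$ be offsets that select the family. Let $s_i$ be the length of $A_i$, and $s=\max s_i$. Let $b$ tend to infinity through the primes.

Choose lists $A_i'\to A_i$ with entries in $b^{-1}\mathbb Z$ and a common sum $\sigma$. Call 0, 1, and the products of nonempty sublists of the $A_i'$ the *nodes*, and let $J$ be their number. The nodes converge to distinct limits. For large $b$, a product of $l$ entries has denominator exactly $b^l$. Take $M_0$ from Lemma 3 and put

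$$M=s!\cdot b\sigma\cdot M_0 .$$

We will prescribe a value $X(z)$ and a derivative $X'(z)$ at every node $z$.

Call a rational number *tame* if, for large $b$, its numerator and denominator have absolute value at most $b^{C_0}$, with an exponent $C_0$ that depends only on $s_1,\ldots,s_N$. The nodes and $M$ are tame. So is the result of arithmetic operations on tame numbers, if their number is bounded in terms of the lengths. After Step 1, divisibility and congruences refer to the ring $\mathbb Z[1/b]$.

*Step 1: the nodes 0 and 1.* Write $e^\lambda=k_0/u_0$ with positive integers $k_0,u_0$. For an integer $0\le v\le2M^4$, let

$$k=k_0M^{11},\qquad u=u_0M^3(M^8+v).$$

Then

$$\frac{k\ln(k/u)}{M^3}=k_0M^8\lambda-k_0v+k_0\Big(v-M^8\ln\big(1+v/M^8\big)\Big).$$

As $v$ increases, the last term rises from 0 to more than 1 in steps of size $O(M^{-4})$. We can therefore choose $v$, and an integer multiple $n$ of $M^3$, such that

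$$k\ln(k/u)-n=a_1+O(1/M).\tag{9}$$

The numbers $k,u,n$ are tame, $u/k\to e^{-\lambda}$, and $\lambda_k=n/k\to\lambda$. Set $X(0)=u$, $X(1)=k$, and $X'(1)=n$. Let $X'(0)$ be an integer multiple of $M$ nearest to $kw_1$.

Below, to *round* a real number of size at most $b^{C_0}$ to a multiple of a tame $T\ne0$ means to approximate it within $k^{-s-1}$ by $Ty$, with $y\in\mathbb Z[1/b]$ tame. This is always possible, by giving $y$ a sufficiently large fixed power of $b$ as denominator.

*Step 2: a real solution of the ties.* Let $H_i$ be (3) for the list $A_i'$, with $g=0$ and with $X$ in place of $W$. By (2), the $N$ distributions tie if, for some $h$,

$$H_i=h\,(u+1)\cdots(u+s_i)\qquad\text{for all }i.\tag{10}$$

Provisionally set $X(z)=ue^{\lambda_kz}(1+a_\zeta/k)$ at each entry $z\to\zeta$, and $X(z)=kw(z)$ at the longer products. The lists have equal scores and equal sums. By Lemma 1, the $N$ values of $h$ defined by (10) agree up to a factor $1+o(1/k)$.

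For an entry $z$ of $A_i'$, the expression $H_i$ is affine in $X(z)$. Its slope $S_z$ is the sum (3) over partitions of the other $s_i-1$ entries, still with the shift $s_i$. It is positive and of exact order $k^{s_i-1}$. Changing the value at one entry of each list by $o(1)$ therefore makes (10) hold for a common real number $h^*$, which is bounded.

*Step 3: an arithmetic solution of the ties.* Call the product of a whole list its *top node*. At all product nodes other than the top ones, including the entries themselves, round $X$ to a multiple of $M^3$. This fixes the slopes $S_z$, which do not involve the top nodes.

If all the values $X$ in the partition sum for $l$ entries were zero, that sum would count the injections of an $l$-set into an $s_i$-set. For both $l=s_i-1$ and $l=s_i$, there are $s_i!$ of them. In particular, $S_z\equiv s_i!\pmod{M^3}$. Since $s_i!$ and $\sigma$ divide $M$, each factor of

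$$T=\frac{k+\sigma}{\sigma}\,\prod_i\prod_{z\in A_i'}\frac{S_z}{s_i!}$$

lies in $\mathbb Z[1/b]$ and is congruent to 1 modulo $M^2$. Round $h^*-T$ to a multiple of $TM^2$, and add $T$ back. The result $h$ is a tame multiple of $T$ with

$$h\equiv1\pmod{M^2},\qquad|h-h^*|\le k^{-s-1}.$$

With this $h$, solve (10) for the value at the top node of each list. Its coefficient in $H_i$ is $\pm(s_i-1)!$. The rest of $H_i$ and the right side of (10) are both congruent to $s_i!$ modulo $M^2$. The solution is thus a tame multiple of $M$. All roundings had error at most $k^{-s-1}$, so it differs from its provisional value by $O(1/k)$.

*Step 4: stationarity.* By (2), the list $A_i'$ is a critical point of $A\mapsto P_{0,A}(\bar\psi)$ if $\partial H_i/\partial z=nH_i/(k+\sigma)$ for each of its entries $z$. Differentiating (3), this reads

$$S_zX'(z)+\sum_{B\ni z,\ |B|\ge2}c_B\,X'(z_B)=\frac{nh\,(u+1)\cdots(u+s_i)}{k+\sigma}.\tag{11}$$

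Here $B$ ranges over sublists of $A_i'$. The coefficient $c_B$ is $\pm(|B|-1)!\,z_{B\setminus z}$ times the partition sum of the entries outside $B$. It is a tame element of $\mathbb Z[1/b]$ of size $O(k^{s_i-2})$.

At each product $z_B$ of two or more entries, let $X'(z_B)$ be $kw'(z_B)$ rounded to a multiple of $M^2T$. Then solve (11) for $X'(z)$. Each term in the sum, divided by $S_z$, is a multiple of $M$. So is the right side divided by $S_z$, because $h$ is divisible by $\frac{k+\sigma}\sigma\cdot\frac{S_z}{s_i!}$ and $n$ is divisible by $M\sigma s_i!$. Hence $X'(z)$ is a tame multiple of $M$.

Since $H_i=S_zX(z)+O(k^{s_i-1})$, equation (11) also gives

$$X'(z)=\lambda_kX(z)+O(1).\tag{12}$$

*Step 5: the profile.* At the product nodes, all prescribed numbers lie in $Mb^{-C_0}\mathbb Z$, for an integer $C_0$ depending only on the lengths. Set $d_0=2J+C_0$.

At every node, $X=kw+o(k)$ and $X'=kw'+o(k)$. For the entries, this uses (12) and $w'(\zeta)=\lambda w(\zeta)$. The nodes have distinct limits, so Hermite interpolation gives a real polynomial $V=kw+o(k)$ of degree $d$ with these values and derivatives. Lemma 3 replaces it by an integer polynomial $W$, changing the coefficients by $O(M^2)=o(k)$. Thus $W/k\to w$, and the coefficients of $W$ are eventually positive.

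At an entry $z\to\zeta$ we have $D_k(z)=1+(a_\zeta+o(1))/k$, and $D_k'(z)=O(1/k)$ by (12). Hence $D_k(\zeta_k)=D_k(z)+O(k^{-2})$. Together with (9), this shows that $W$ follows $w$ with offsets $a$.

*Step 6: there are no other maximizers.* By Theorem 2, a high-profile distribution has a count vector $\nu$ from a fixed finite set. By Lemma 1, its value of $k\ln(P(\bar\psi)/U_k(\bar\psi))$ is at most $\Lambda(\nu)+o(1)$, whereas $P_{0,A_1'}$ attains $\max\Lambda+o(1)$. For large $b$, it follows that $\nu=\nu^{(i)}$ for some $i$. The distribution is therefore $P_{0,A}$ with $A=A_i+o(1)$.

By (2) and (3), a constant multiple of $A\mapsto P_{0,A}(\bar\psi)$ converges, with its derivatives, to $\prod_lD(z_l)$ near $A_i$. The limit has a negative definite Hessian at $A_i$. So a fixed neighborhood of $A_i$ eventually contains at most one critical point. Both $A$ and $A_i'$ are critical, hence $A=A_i'$.

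Every maximizer is thus one of the $N$ distributions $P_{0,A_i'}$. A maximizer exists, and by (10) these $N$ distinct distributions give the pattern the same probability. All of them are therefore maximizers. $\square$

### 4.4 Prescribing the High-Profile Distributions

We now prove the main result. When $\lambda$ is small, the form $Q$ depends mostly on a single second moment, which leaves the lists almost completely free.

**Theorem 5** Let $B_1,\ldots,B_N$ be finite, possibly empty, lists of positive numbers. Let $r_1,\ldots,r_N$ be integers, and let $\eta>0$. There are arbitrarily long patterns with exactly $N$ high-profile distributions $P_1,\ldots,P_N$ such that, for some integer $S$ and some $p>0$:

1. $P_i$ is discrete and has $S+r_i$ symbols;
2. for each entry $z$ of $B_i$, a separate symbol of $P_i$ has probability within $\eta p$ of $zp$;
3. all other symbols of $P_i$ have probability within $\eta p$ of $p$.

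**Proof** We extend the lists, perturb them, and find a template that selects them.

*Step 1: equalizing two moments.* Let $t$ be a large integer. Extend $B_i$ to length $t+r_i$ by appending entries $1+\alpha_i+\beta_iv_l$. Here the $v_l\in\{-1,0,1\}$ sum to zero, and at most one of them is zero. A choice $\alpha_i=O(1/t)$ makes the sum of the list equal to $t$.

For $\beta_i=0$, the sum of squares is $t+O(1)$, uniformly in $t$. Fix an irrational $c_0$ exceeding these $O(1)$ terms. A choice $0<\beta_i=O(t^{-1/2})$ makes the sum of squares equal to $t+c_0$. Fix $t$ so large that at least three entries are appended to each list, and all appended entries are positive and within $\eta/3$ of 1.

All the lists now have the same irrational value

$$\gamma=\sum_z(z^2-2z)=c_0-t .$$

*Step 2: general position.* Let each list move on the sphere determined by its sum and sum of squares. These spheres are connected, have positive dimension, and are invariant under permutations of the coordinates. A polynomial that is not identically zero on their product vanishes only on a set of measure zero.

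No nontrivial monomial in the entries, with integer exponents, is constant on this product. Indeed, transposing coordinates shows that a constant monomial has equal exponents within each list. The product of a whole list is not constant either. To see this, move three entries, not all equal, keeping their sum and sum of squares fixed. Their product must change, as otherwise they would remain the roots of one cubic.

Next, fix a count vector $\nu$, indexed by positions in the lists, and consider the equation

$$\sum_{\zeta\in Z}\nu_\zeta(\zeta^2-2\zeta)-\nu_1=\gamma.\tag{13}$$

Suppose it holds identically. Transposing two entries $\zeta,\zeta'$ of one list gives the identity

$$(\nu_\zeta-\nu_{\zeta'})(\zeta-\zeta')(\zeta+\zeta'-2)=0 .$$

Neither of the last two factors vanishes identically on the sphere. So $\nu$ takes a constant value $n_i\ge0$ on the $i$th list, and $(\sum n_i-1)\gamma=\nu_1$. Since $\gamma$ is irrational, $\nu$ is one of the $\nu^{(i)}$.

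Only countably many null sets must be avoided. Moving every entry by less than $\eta/3$, we obtain a separated family $A_1,\ldots,A_N$ for which the only count vectors satisfying (13) are $\nu^{(1)},\ldots,\nu^{(N)}$.

*Step 3: the template.* Fix $d\ge\max(d_0,2|Z|+2)$, and let $w$ be the interpolant defined by (4). Let $\lambda\to0$. The constants in this step do not depend on $\lambda$.

The $j$th coefficient in Newton's form of $w$ is a divided difference of $E$, and equals $(1+O(\lambda))\lambda^j/j!$. Hence $w_j=\lambda^j/j!+O(\lambda^{j+1})>0$, so $w$ is a template. Also, $D=1+O(\lambda^{d+1})$ on bounded sets.

For $x,y\in\{0,1\}\cup Z$,

$$\frac{w(xy)}{w(x)w(y)}=D(xy)\,e^{\lambda(x-1)(y-1)}.$$

Put $\rho_l=\int(x-1)^l\,d\chi$, and expand the exponential in (5). We have $\rho_0=0$, and the term $\lambda\rho_1^2$ cancels. Therefore

$$Q(\nu)=\frac{\lambda^2}2\rho_2^2+Q_3(\nu),\qquad Q_3(\nu)=\frac{\lambda^3}6\rho_3^2+O(\lambda^4|\nu|^2).$$

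Here $\rho_2$ is the left side of (13), and

$$\rho_2+\rho_3=\sum_{\zeta\in Z}\nu_\zeta\,\zeta(\zeta-1)^2 .$$

The $\nu_\zeta$ in this sum are nonnegative. Together with the formula for $\rho_2$, this gives $|\nu|\le C(|\rho_2|+|\rho_3|)$.

For $\zeta\in A_i$, let $c_\zeta=Q_3(\nu^{(i)})/(2s_i)=O(\lambda^3)$, where $s_i$ is the length of $A_i$. Choose the offsets so that the score is, up to an additive constant,

$$\Lambda_0(\nu)=-\frac{\lambda^2}4(\rho_2-\gamma)^2-\frac12Q_3(\nu)+\sum_{\zeta\in Z}c_\zeta\nu_\zeta .$$

Then $\Lambda_0(\nu^{(i)})=0$ for every $i$. For small $\lambda$,

$$\Lambda_0(\nu)\le\lambda^3\big(-c|\nu|^2+C|\nu|+C\big),$$

which is negative outside a finite set of count vectors that does not depend on $\lambda$. Inside that set, every $\nu$ other than the $\nu^{(i)}$ violates (13). For these, $\Lambda_0(\nu)\le-c\lambda^2+C\lambda^3<0$.

Thus $w$ selects the family for all small $\lambda$. Fix such a $\lambda$ with $e^\lambda$ rational, and apply Theorem 4. The conclusion holds with $S=k+t$ and $p=1/(k+\sigma)$. $\square$

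Taking all $B_i$ empty answers the uniqueness question, and shows that the high-profile support size is not determined by the pattern either.

**Corollary 6** For every $N$, there are arbitrarily long patterns with exactly $N$ high-profile distributions, whose support sizes have any prescribed differences. $\square$

When all $r_i$ are zero, the tie persists if the maximization is restricted to distributions over exactly $S$ symbols. Taking $B_1$ empty and $B_2$ a single large number gives the following.

**Corollary 7** For every $K>1$, some pattern has exactly two high-profile distributions, of the same support size, such that the probabilities of the first are within a factor $1+1/K$ of each other, while the largest probability of the second exceeds that of the first by a factor greater than $K$. Their min-entropies thus differ by more than $\log K$. $\square$

### 4.5 Ties Near Every Sampling Ratio

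In the proof of Theorem 5, the ratio $n/k$ tends to a small constant that depends on the lists. If we use very light outliers, it can be near any positive number.

**Theorem 8** Let $\lambda,\eta>0$, and let $s_1,\ldots,s_N\ge2$ be integers. There are arbitrarily long patterns with exactly $N$ high-profile distributions, of support sizes $k+s_1,\ldots,k+s_N$ for some $k$, such that

$$\Big|\frac nk-\lambda\Big|<\eta\qquad\text{and}\qquad\sum_{j\ge1}\Big|\frac{\varphi_j}k-\frac{e^{-\lambda}\lambda^j}{j!}\Big|<\eta .$$

**Proof** By continuity, we may assume that $e^\lambda$ is rational. Choose positive lists $R_i$ of length $s_i$ and sum 1. For almost every choice, their sublist products are distinct, and the only nonnegative integer combinations of all their entries that equal 1 are the $N$ lists themselves. Fix such a choice. For small $\epsilon>0$, the lists $A_i=\epsilon R_i$ form a separated family.

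Let $w$ be the interpolant defined by (4), with $d>\max(d_0,\,2|Z|+2,\,\lambda e^{2\lambda})$. On the unit circle, the Hermite–Genocchi formula for divided differences gives

$$|E-w|\le(2\lambda)^{d+1}/(d+1)! .$$

Fix $d$ so large that the coefficients of $w$ and $E$ are within $\eta/2$ in $\ell_1$, for all small $\epsilon$.

To check positivity, set $\epsilon=0$ and list the interpolation points with the double point 1 last. The Newton polynomials $\omega_0,\ldots,\omega_{d-1}$ are then monic with nonnegative coefficients, and

$$w=\sum_{j\le d-2}\tau_j\omega_j+(\tau_{d-1}-\tau_d+\tau_dx)\,\omega_{d-1}.$$

The divided differences $\tau_j$ are positive, and $\tau_d/\tau_{d-1}\le\lambda e^{2\lambda}/d<1$. So all $w_j>0$, at $\epsilon=0$ and hence for small $\epsilon$. The probability vector $(w_j)$ has mean $\lambda$ and variance $\lambda+D''(1)<\lambda$, also at $\epsilon=0$.

Let $\Phi(x)=(x^j/w(x))_{j=0}^d$ and $f=\int\Phi\,d\chi$. On $\{0,1\}\cup Z$ we have $xw'(x)/w(x)=\lambda x$, so (5) becomes

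$$Q(\nu)=\|f\|^2,\qquad\text{where}\quad\|f\|^2=\sum_jw_jf_j^2-\frac1\lambda\Big(\sum_jw_j(j-\lambda)f_j\Big)^2 .$$

By the Cauchy–Schwarz inequality and the variance bound, this is a positive definite form on $\mathbb R^{d+1}$, uniformly as $\epsilon\to0$. With $y=\sum_{\zeta\in Z}\nu_\zeta\zeta/\epsilon$,

$$f-\epsilon\Phi'(0)=\nu_1\big(\Phi(1)-\Phi(0)\big)+\epsilon(y-1)\Phi'(0)+O(\epsilon^2y).$$

The vectors $\Phi(1)-\Phi(0)$ and $\Phi'(0)$ are linearly independent, uniformly in $\epsilon$, as their coordinates 1 and 2 show.

Choose the offsets so that the score is, up to an additive constant,

$$-\tfrac12\|f-\epsilon\Phi'(0)\|^2+\sum_{\zeta\in Z}c_\zeta\nu_\zeta,$$

with $c_\zeta=O(\epsilon^4)$ chosen to make this zero at each $\nu^{(i)}$.

For every other count vector, either $\nu_1\ne0$ or $y\ne1$. The possible values of $y$ do not depend on $\epsilon$, and only finitely many lie in any bounded interval. Hence $|\nu_1|+\epsilon|y-1|\ge c\epsilon(1+y)$. For small $\epsilon$, the displayed score is then at most

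$$-c\epsilon^2(1+y)^2+C\epsilon^4y<0 .$$

So $w$ selects the family. Theorem 4 gives the patterns, and the two inequalities follow from $W/k\to w$. $\square$

### 4.6 Scope and Open Questions

In each construction, the maximizers share $k$ equal probabilities and differ in a bounded number of others. Their $\ell_1$ distances are therefore $O(1/n)$, with a constant that depends on the construction. Theorem 8 places ties close to typical profiles, but does not say that a random sample is likely to produce one.

We do not know the shortest nontrivial pattern with two high-profile distributions. Nor do we know whether a nontrivial pattern can have infinitely many, or can have both a discrete maximizer and one with a continuous part.
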